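\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\PT}{\mathrm P}

\begin{document}

\title{Curvature-Free Rates for Gradient and Proximal Gradient Methods in Geodesically Convex Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Euclidean bound $\mathcal O(LR^2/k)$, where $R$ is the initial distance to a comparison point, holds for the Riemannian multiobjective proximal gradient method. The objectives are sums of a geodesically convex $C^2$ term with Hessian at most $L$ and a finite geodesically convex regularizer. The method uses the exponential map, exact subproblem solutions, and a fixed parameter $\tilde L=L/\theta$. Without regularizers, the Euclidean bound holds on every complete Riemannian manifold. In particular, gradient descent with step $1/L$ satisfies $f(x_k)-f^*\le 6LR^2/k$ with no assumption on curvature. With regularizers, on Hadamard manifolds and for $\theta<1$, we prove the curvature-free rate $k^{-1+\theta/(2-\theta)}$. A loss in the exponent is unavoidable: examples with arbitrarily small curvature, whose dimension grows with the horizon, give the lower bound $k^{-1+\theta/6}$. Finally, inserting parallel transport into the optimality system of the subproblem yields an implicit method that recovers the curvature-free rate $\mathcal O(1/k)$ on every Hadamard manifold for $\theta<1$.
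\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization, Multiobjective optimization, Proximal gradient method, Geodesic convexity, Worst-case complexity

\noindent\textbf{MSC Classification:} 90C29, 90C25, 65K05, 53C20

\section{Introduction}

For convex problems in Euclidean space, the gradient and proximal gradient methods reduce the objective gap to $\mathcal O(LR^2/k)$ in $k$ steps. Only the smoothness constant $L$ and the initial distance $R$ enter this estimate. Multiobjective steepest descent \cite{FS} and the multiobjective proximal gradient method \cite{TFY19} satisfy analogous bounds \cite{TFY23}.

On manifolds, the standard analysis compares each step with a Euclidean triangle, and negative curvature makes this comparison costly. The bound of Zhang and Sra \cite{ZS} for gradient descent involves a lower curvature bound and the diameter of a region assumed to contain the iterates. The Euclidean estimate is known under nonnegative curvature \cite{BFM}. For curvature at least $-\kappa$, Mart\'inez-Rubio, Roux and Pokutta \cite{MRP} showed that the iterates with step $1/L$ stay within distance $\mathcal O(\zeta R)$ of a minimizer, where $\zeta=R\sqrt\kappa\coth(R\sqrt\kappa)$. They obtained the rate $\mathcal O(\zeta^2LR^2/k)$, the rate $\mathcal O(\zeta LR^2/k)$ for a shorter step, and the Euclidean order in hyperbolic space. Curvature-free rates are also available under the stronger hypothesis of horospherical convexity \cite{CK}. For several smooth objectives, complexity bounds under a lower curvature bound appear in \cite{FLP}, and convergence without curvature restrictions is studied in \cite{WWL}. A curvature-free rate follows by a classical argument if $R$ is replaced by the diameter of the initial level set, but that diameter can be arbitrarily larger than $R$.

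For composite problems, Huang and Wei \cite{HW} introduced a proximal gradient method whose subproblem is posed in the tangent space. Chen \cite{Chen} extended it to several objectives under the name RMPGM. The $\mathcal O(1/k)$ bounds in these papers contain a geometric constant $\kappa_\Omega$. They also require retraction-convexity, as does the recent analysis in \cite{HXQ}. Even for the exponential map, this is stronger than geodesic convexity.

We determine which of these geometric restrictions can be removed when the retraction is the exponential map. Let $\theta=L/\tilde L$, where $\tilde L$ is the proximal parameter. Under the convexity and smoothness conditions of Assumption~\ref{ass}, we prove the following.
\begin{itemize}
\item \textbf{Smooth problems.} For $\theta\le1$, gradient descent and multiobjective steepest descent satisfy the Euclidean bound, up to an absolute constant, on every complete manifold (Theorem~\ref{thm:smooth}). To our knowledge, this is new even for one objective on a Hadamard manifold.
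\item \textbf{Composite problems.} On Hadamard manifolds and for $\theta<1$, RMPGM has the curvature-free rate $k^{-1+\theta/(2-\theta)}$ without retraction-convexity (Theorem~\ref{thm:upper}). Its worst case over all dimensions is at least of order $k^{-1+\theta/6}$, even for one objective and arbitrarily small curvature (Theorem~\ref{thm:lower}). Thus the loss in the exponent is of exact order $L/\tilde L$.
\item \textbf{A method without this loss.} Replacing the adjoint of the differential of the exponential map by parallel transport restores a curvature-free $\mathcal O(1/k)$ rate on Hadamard manifolds for $\theta<1$ (Theorem~\ref{thm:transport}). Each iteration evaluates the gradients once and solves an inclusion involving the regularizers.
\end{itemize}

Section~\ref{sec:pre} collects the geometric tools. Section~\ref{sec:upper} proves the upper bounds for RMPGM, and Section~\ref{sec:lower} constructs the lower bound. The modified method is analyzed in Section~\ref{sec:transport}. Section~\ref{sec:con} concludes.

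\section{Preliminaries}\label{sec:pre}

Let $\M$ be a complete, connected, finite-dimensional Riemannian manifold with distance $d$. We consider
\[
\min_{x\in\M}F(x),\qquad F=(F_1,\dots,F_m),\qquad F_i=f_i+g_i,\qquad m\ge1 .
\]
The symbol $\preceq$ denotes the componentwise order for vectors and the semidefinite order for symmetric forms. Given $x_0$, put $\Omega=\{x:F(x)\preceq F(x_0)\}$.

\begin{assumption}\label{ass}
Each $g_i\colon\M\to\R$ is geodesically convex. Each $f_i$ is $C^2$ and satisfies $0\preceq\Hess f_i\preceq L\,\mathrm{Id}$ on $\Omega$, where $L>0$. Any two points of $\Omega$ are joined by a minimizing geodesic contained in $\Omega$.
\end{assumption}

The last condition is automatic if the $f_i$ are geodesically convex on all of $\M$. The set $\Omega$ may be unbounded.

For $\eta\in T_x\M$, let $\PT_\eta$ be parallel transport along $t\mapsto\Exp_x(t\eta)$, $0\le t\le1$. We use the following standard facts \cite{Bacak,Petersen,Udriste}.
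\begin{itemize}
\item[(G1)] A finite geodesically convex function $g$ is locally Lipschitz. Its subdifferential is upper semicontinuous with nonempty compact convex values, and $g(\Exp_x\xi)\ge g(x)+\langle v,\xi\rangle$ for $v\in\partial g(x)$. The same inequality holds for $f_i$ along geodesics in $\Omega$.
\item[(G2)] Let $\gamma$ be a smooth curve, and let $\xi$ be the initial velocity of any minimizing geodesic $[0,1]\to\M$ from $\gamma(t)$ to $y$. By the first variation formula, the upper right derivative of $\frac12d(\gamma(t),y)^2$ is at most $-\langle\dot\gamma(t),\xi\rangle$. This also holds on the cut locus of $y$.
\item[(G3)] On a Hadamard manifold (complete, simply connected, nonpositively curved), $d$ is jointly convex, $\frac12d(x,\cdot)^2$ is $1$-strongly convex, and
\[
d(x,y)^2\ge d(z,x)^2+d(z,y)^2-2\langle\Exp_z^{-1}x,\Exp_z^{-1}y\rangle .
\]
\end{itemize}

We compare an iterate $x_k$ with a point $y$ through
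\[
\delta_k(y)=\min_{i}\{F_i(x_k)-F_i(y)\}.
\]
The supremum of this quantity over $y$ is the merit function used in \cite{TFY23,Chen}. For $m=1$ and a minimizer $y$, it is the objective gap.

Both algorithms below have a parameter $\tilde L\ge L$. We set
\[
\theta=L/\tilde L,\qquad \beta=\theta/(2-\theta).
\]
Dividing $f_i$, $g_i$, $L$ and $\tilde L$ by $\tilde L$ does not change the iterates. \emph{In all lemmas and proofs we therefore take $\tilde L=1$ and $L=\theta\le1$.}

The first lemma is the classical cocoercivity inequality, read along a single geodesic.

\begin{lemma}\label{lem:coco}
Suppose Assumption~\ref{ass} holds. Let $\phi$ be a convex combination of the $f_i$, and let $\gamma(t)=\Exp_x(t\eta)$ lie in $\Omega$ for $t\in[0,1]$. Put
\[
e(t)=\grad\phi(\gamma(t))-\PT_{t\eta}\grad\phi(x),\qquad b=\langle e(1),\dot\gamma(1)\rangle .
\]
Then, for $t\in[0,1]$,
\[
\|e(t)\|\le\theta t\|\eta\|,\qquad \|e(t)\|^2\le\theta tb,\qquad
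\|e(1)-\dot\gamma(1)\|^2\le\|\eta\|^2-(2-\theta)b .
\]
\end{lemma}

\begin{proof}
We have $e(t)=\PT_{t\eta}B_t\eta$, where
\[
B_t=\int_0^t\PT_{u\eta}^{-1}\Hess\phi(\gamma(u))\PT_{u\eta}\,du .
\]
This operator is symmetric and nondecreasing in $t$, and $0\preceq B_t\preceq\theta t\,\mathrm{Id}$. This gives the first bound. It also gives $\|B_t\eta\|^2\le\theta t\langle B_t\eta,\eta\rangle\le\theta tb$, which is the second. The third follows by expanding the square and using $\|e(1)\|^2\le\theta b$.
\end{proof}

\section{Proximal gradient method and curvature-free upper bounds}\label{sec:upper}

For $\eta\in T_x\M$, define
\begin{equation}\label{eq:psi}
\psi_x(\eta)=\max_i\bigl\{\langle\grad f_i(x),\eta\rangle+g_i(\Exp_x\eta)-g_i(x)\bigr\}.
\end{equation}
By (G1),
\begin{equation}\label{eq:minor}
\psi_x(\eta)\ge\langle v,\eta\rangle\qquad\text{for all }v\in\conv\bigcup_i\bigl(\grad f_i(x)+\partial g_i(x)\bigr).
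\end{equation}
In particular, the continuous subproblem below is coercive and has a solution.

\begin{algo}[RMPGM \cite{Chen} with the exponential map]\label{alg:1}
Choose $x_0\in\M$ and $\tilde L\ge L$. For $k=0,1,\dots$, let $\eta_k$ be any global minimizer of $\psi_{x_k}(\eta)+\frac{\tilde L}2\|\eta\|^2$, and set $x_{k+1}=\Exp_{x_k}(\eta_k)$.
\end{algo}

\begin{lemma}\label{lem:descent}
Suppose Assumption~\ref{ass} holds. Let $x\in\Omega$ and
\begin{equation}\label{eq:suff}
\psi_x(\eta)\le-\|\eta\|^2 .
\end{equation}
Then $\Exp_x(t\eta)\in\Omega$ for $t\in[0,1]$, and $F_i(\Exp_x\eta)\le F_i(x)-(1-\theta/2)\|\eta\|^2$ for all $i$. Every step of Algorithm~\ref{alg:1} satisfies \eqref{eq:suff}.
\end{lemma}

\begin{proof}
Assume $\eta\ne0$ and put $\gamma(t)=\Exp_x(t\eta)$. The function $t\mapsto\psi_x(t\eta)$ is convex and vanishes at $0$. Hence, for $0<t\le1$,
\[
F_i(\gamma(t))-F_i(x)\le-t\|\eta\|^2+\int_0^t(t-u)\Hess f_i(\dot\gamma(u),\dot\gamma(u))\,du .
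\]
The right side is negative for small $t$. As long as $\gamma([0,t])\subset\Omega$, it is at most $-t(1-\theta t/2)\|\eta\|^2<0$, so that $\gamma(t)$ is interior to $\Omega$. Thus $\gamma$ cannot leave $\Omega$, and $t=1$ gives the decrease.

If $\eta$ solves the subproblem, comparison with $t\eta$ gives $\psi_x(\eta)+\frac12\|\eta\|^2\le t\psi_x(\eta)+\frac{t^2}2\|\eta\|^2$ for $0<t<1$. So $\psi_x(\eta)\le-\frac{1+t}2\|\eta\|^2$, and we let $t\uparrow1$.
\end{proof}

In the proofs of the upper bounds, we fix $K\ge1$ and $y$ with $F(y)\preceq F(x_K)$, and write
\[
D_k=d(x_k,y),\qquad \delta_k=\delta_k(y),\qquad s_k=\|\eta_k\| .
\]
Lemma~\ref{lem:descent} shows that $y\in\Omega$ and
\begin{equation}\label{eq:dec}
0\le\delta_{k+1}\le\delta_k-(1-\theta/2)s_k^2\qquad(0\le k<K).
\end{equation}

\subsection{Smooth problems on complete manifolds}

We will bound the error in the distance estimate by the variation of a gradient along the step. By Lemma~\ref{lem:coco}, this variation also forces the next step to be shorter. The following lemma turns that observation into a rate. Its potential is of a type familiar from Euclidean gradient descent \cite{TB}.

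\begin{lemma}\label{lem:pot}
Let $0<a<1$. Suppose that nonnegative numbers $D_k,\delta_k,s_k,\epsilon_k$ satisfy, for $0\le k<K$,
\begin{equation}\label{eq:three}
\delta_{k+1}\le\delta_k-\tfrac12s_k^2,\qquad
D_{k+1}^2+2\delta_{k+1}\le(D_k+\epsilon_k)^2,\qquad
\epsilon_k^2\le a(s_k^2-s_{k+1}^2).
\end{equation}
Then $E_k=D_k^2+2k\delta_k+\frac{k(k-1)}2s_k^2$ satisfies $E_K\le\dfrac{3^a}{1-a}(D_0+\epsilon_0)^2$.
\end{lemma}

\begin{proof}
The second inequality gives $E_1\le(D_0+\epsilon_0)^2$. For $1\le k<K$, put $w_k=k(k+1)/2>a$. Then
\begin{align*}
E_{k+1}&\le(D_k+\epsilon_k)^2+2k\delta_k-ks_k^2+w_k\bigl(s_k^2-\epsilon_k^2/a\bigr)\\
&=E_k+2D_k\epsilon_k-(w_k/a-1)\epsilon_k^2
\le E_k+\frac{a}{w_k-a}D_k^2\le\frac{E_k}{1-a/w_k}.
\end{align*}
We have $w_1=1$, and Bernoulli's inequality gives
\[
\prod_{k\ge2}\Bigl(1-\frac a{w_k}\Bigr)\ge\Bigl(\prod_{k\ge2}\frac{(k-1)(k+2)}{k(k+1)}\Bigr)^a=3^{-a}.\qedhere
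\]
\end{proof}

\begin{theorem}\label{thm:smooth}
Suppose Assumption~\ref{ass} holds, all $g_i$ vanish, and $\tilde L\ge L$. For every $k\ge1$ and every $y$ with $F(y)\preceq F(x_k)$, Algorithm~\ref{alg:1} satisfies
\begin{equation}\label{eq:main}
d(x_k,y)^2+\frac{2k}{\tilde L}\delta_k(y)+\frac{k(k-1)}2\|\eta_k\|^2\le12\,d(x_0,y)^2 .
\end{equation}
In particular, $\delta_k(y)\le6\tilde L\,d(x_0,y)^2/k$ for all $y\in\M$.
\end{theorem}

\begin{proof}
Here the subproblem is that of steepest descent. Thus $-\eta_k$ is the element of least norm in the convex hull of the vectors $\grad f_i(x_k)$ \cite{FS}. Fix $k<K$ and write $-\eta_k=\grad\phi(x_k)$, where $\phi$ is a convex combination of the $f_i$.

Apply Lemma~\ref{lem:coco} to $\gamma(t)=\Exp_{x_k}(t\eta_k)$. In this case
\[
\grad\phi(\gamma(t))=e(t)-\dot\gamma(t).
\]
The least-norm property at $x_{k+1}$ gives $s_{k+1}^2\le\|\grad\phi(x_{k+1})\|^2\le s_k^2-b$. Consequently, $\epsilon_k=\int_0^1\|e(t)\|\,dt$ satisfies
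\begin{equation}\label{eq:eps}
\epsilon_k\le\tfrac12s_k,\qquad \epsilon_k^2\le\tfrac49b\le\tfrac49(s_k^2-s_{k+1}^2).
\end{equation}

Since $(\phi\circ\gamma)'(t)\le-(1-\theta t)s_k^2\le0$, we have
\[
\phi(\gamma(t))-\phi(y)\ge\phi(x_{k+1})-\phi(y)\ge\delta_{k+1}.
\]
Let $D(t)=d(\gamma(t),y)$. Apply (G2) to a minimizing geodesic in $\Omega$ from $\gamma(t)$ to $y$, with initial velocity $\xi$. Together with (G1), this gives for almost every $t$
\[
\tfrac12(D^2)'(t)\le\langle\grad\phi(\gamma(t)),\xi\rangle-\langle e(t),\xi\rangle\le-\delta_{k+1}+\|e(t)\|D(t).
\]
The Lipschitz function $X(t)=D(t)^2+2t\delta_{k+1}$ therefore satisfies $X'\le2\|e\|\sqrt X$. Integrating the derivative of $\sqrt{X+c}$ and letting $c\downarrow0$ yields
\[
D_{k+1}^2+2\delta_{k+1}\le(D_k+\epsilon_k)^2 .
\]
With \eqref{eq:dec} and \eqref{eq:eps}, this proves \eqref{eq:three} for $a=4/9$.

At $k=0$, convexity gives $\frac12s_0^2\le\delta_0\le\phi(x_0)-\phi(y)\le s_0D_0$. Hence $\epsilon_0\le s_0/2\le D_0$. Since $\frac95\cdot3^{4/9}<3$, Lemma~\ref{lem:pot} proves \eqref{eq:main}. If $F(y)\not\preceq F(x_k)$, then $\delta_k(y)<0$ and the last assertion is trivial.
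\end{proof}

\begin{remark}
Let $m=1$ and $\tilde L=L$, and let $x^*$ be a minimizer at distance $R$ from $x_0$. Then Riemannian gradient descent satisfies
\[
f(x_k)-f(x^*)\le\frac{6LR^2}k,\qquad d(x_k,x^*)\le\sqrt{12}\,R,\qquad
\|\grad f(x_k)\|\le\frac{5LR}{k-1}\quad(k\ge2).
\]
The curvature may change sign and may be unbounded.
\end{remark}

\subsection{Composite problems on Hadamard manifolds}

With regularizers, the subproblem need not be convex. We regard its solution as an approximate proximal point, a viewpoint also used in \cite{MRP}, and perturb the usual three-point inequality \cite{Bacak}.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds, $\M$ is a Hadamard manifold, and $\tilde L>L$. For all $k\ge1$ and $y\in\M$, Algorithm~\ref{alg:1} satisfies
\[
\delta_k(y)\le\frac{\tilde L\,d(x_0,y)^2}{2(1-\theta)}\;k^{-1+\theta/(2-\theta)} .
\]
\end{theorem}

\begin{proof}
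As before, it suffices to treat $F(y)\preceq F(x_K)$. For $k<K$, put
\[
\Psi(z)=\max_i\{F_i(z)-F_i(x_k)\}+\tfrac12d(x_k,z)^2 .
\]
This function is $1$-strongly convex on $\Omega$. For $z\in\Omega$, the subproblem objective at $\Exp_{x_k}^{-1}z$ is at most $\Psi(z)$, by convexity of the $f_i$. At $\eta_k$ it is at least $\Psi(x_{k+1})-\frac\theta2s_k^2$, by the Hessian bound.

Take $z$ at fraction $\tau\in(0,1)$ of the geodesic from $x_{k+1}$ to $y$. Minimality of $\eta_k$ gives
\[
\Psi(x_{k+1})-\tfrac\theta2s_k^2\le(1-\tau)\Psi(x_{k+1})+\tau\Psi(y)-\tfrac12\tau(1-\tau)D_{k+1}^2 .
\]
Now $\Psi(y)=-\delta_k+\frac12D_k^2$. Choosing an index that attains $\delta_k$ shows that $\Psi(x_{k+1})\ge\delta_{k+1}-\delta_k+\frac12s_k^2$. Therefore
\[
(1-\tau)D_{k+1}^2+2\delta_{k+1}\le D_k^2+(\theta/\tau-1)s_k^2 .
\]
Add the inequality $2k\delta_{k+1}\le2k\delta_k-k(2-\theta)s_k^2$ from \eqref{eq:dec}, and choose $\tau=\tau_k=\theta/(1+(2-\theta)k)$. The terms in $s_k^2$ cancel. Thus $V_k=D_k^2+2k\delta_k$ satisfies $(1-\tau_k)V_{k+1}\le V_k$.

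We have $\tau_0=\theta$. For $k\ge1$, put $q=1/(2k+1)$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives
\[
\frac1{1-\tau_k}=\frac{1+\beta q}{1-\beta q}\le\Bigl(\frac{1+q}{1-q}\Bigr)^\beta=\Bigl(\frac{k+1}k\Bigr)^\beta .
\]
Hence $V_K\le K^\beta D_0^2/(1-\theta)$, which proves the claim.
\end{proof}

\section{A lower bound for the proximal gradient method}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:upper} cannot be replaced by $-1$. One objective suffices, and repeating it gives the same result for every $m$.

\begin{theorem}\label{thm:lower}
Let $0<L\le\tilde L$. There is a constant $c_\theta>0$, depending only on $\theta=L/\tilde L$, with the following property. For every integer $K\ge1$ and every $\kappa>0$, there exist
\begin{itemize}
\item a Hadamard manifold $\M$ of dimension $K+3$ with sectional curvatures in $[-\kappa,0]$,
\item a $C^\infty$ function $f$ with $0\preceq\Hess f\preceq L\,\mathrm{Id}$ on $\M$, and a Lipschitz geodesically convex function $g$,
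\item a minimizer $x^*$ of $F=f+g$ and a point $x_0\ne x^*$,
\end{itemize}
such that every run of Algorithm~\ref{alg:1} from $x_0$ satisfies
\[
F(x_k)-F(x^*)\ge c_\theta\,\tilde L\,d(x_0,x^*)^2\,k^{-1+\theta/6}\qquad(1\le k\le K).
\]
\end{theorem}

For $m=1$, Taylor's formula shows that the step from $x$ minimizes
\begin{equation}\label{eq:model}
x'\mapsto F(x')+\tfrac12d(x,x')^2-\int_0^1(1-t)\Hess f(\dot\gamma,\dot\gamma)\,dt,
\end{equation}
where $\gamma$ is the geodesic from $x$ to $x'$. In flat space, the field $\Hess f$ obeys integrability conditions. A small amount of curvature removes this constraint when $\grad f$ is large. We can then concentrate $\Hess f$ near a prescribed polygon, and the last term of \eqref{eq:model} makes the iterates follow it.

\subsection{A slow polygon}

\begin{lemma}\label{lem:poly}
Let $p=\theta/6$. There is $c>0$, depending only on $\theta$, with the following property. For every $K\ge1$ there are a Euclidean space $V$ of dimension $K+2$, a positive definite quadratic form $Q$ on $V$, and linearly independent points $z_0,\dots,z_K$ such that
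\begin{equation}\label{eq:slow}
Q(z_k)\ge c\|z_0\|^2k^{p-1}\qquad(1\le k\le K).
\end{equation}
Moreover, for $0\le k<K$, the quantities $\xi_k=z_{k+1}-z_k$ and $\mu_k=\langle\nabla Q(z_{k+1})+\xi_k,\xi_k\rangle$ satisfy
\begin{gather}
0<\mu_k<\min\{\theta\|\xi_k\|^2,\ \nabla^2Q(\xi_k,\xi_k)\},\label{eq:pa}\\
Q(z_{k+1})+\tfrac12\|\xi_k\|^2-\tfrac12\mu_k<\min_{z\in V}\bigl\{Q(z)+\tfrac12\|z-z_k\|^2\bigr\}.\label{eq:pb}
\end{gather}
\end{lemma}

\begin{proof}
Work in $L^2\bigl((0,\infty),\lambda^{p-1}d\lambda/\Gamma(p)\bigr)$. Let $A$ be multiplication by $\lambda$, and let $u(t)$ be the function $\lambda\mapsto t^pe^{-\lambda t}$. Then $\dot u=-Au+pu/t$. The Gamma integral gives
\[
\|u\|^2=2^{-p}t^p,\qquad \langle A^ju,u\rangle=\frac{p(p+1)\cdots(p+j-1)}{(2t)^j}\|u\|^2 .
\]
Put $\sigma(t)=\|\dot u(t)\|^2$ and $q=2p/(1+p)$, so that $q<2p$. These moments yield
\begin{equation}\label{eq:mom}
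\sigma=\frac{p(p+1)}{4t^2}\|u\|^2,\qquad
\Bigl\langle\frac{pu}t,\dot u\Bigr\rangle=\frac12\Bigl\|\frac{pu}t\Bigr\|^2=q\sigma,\qquad
\|\ddot u\|+\|A\dot u\|=O\Bigl(\frac{\sqrt\sigma}t\Bigr).
\end{equation}

Let $t_k=t_0+k$, where $t_0\ge1$ will be large. Set
\[
u_k=u(t_k),\qquad w_k=(-1)^k\sqrt{2p\,\sigma(t_k)},\qquad z_k=(u_k,w_k).
\]
The exponentials $u_0,\dots,u_K$ are linearly independent. On $V=\operatorname{span}\{u_0,\dots,u_K\}\times\R$, define
\[
\|(u,w)\|^2=\|u\|^2+w^2/t_0,\qquad Q(u,w)=\tfrac12\langle Au,u\rangle+\tfrac12w^2 .
\]

In the following estimates $\sigma=\sigma(t_k)$, and the $o$-terms refer to $t_0\to\infty$. They are uniform in $k$ and $K$. By \eqref{eq:mom},
\[
u_{k+1}-u_k=\dot u(t_k)+o(\sqrt\sigma),\qquad
v_k:=Au_{k+1}+u_{k+1}-u_k=pu_k/t_k+o(\sqrt\sigma).
\]
Also $w_{k+1}=-(1+o(1))w_k$. It follows that
\[
\|\xi_k\|^2=(1+o(1))\sigma,\qquad
\nabla^2Q(\xi_k,\xi_k)\ge(8p+o(1))\sigma,\qquad
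\mu_k=(q+4p+o(1))\sigma .
\]
Since $q+4p<6p=\theta$, condition \eqref{eq:pa} holds for large $t_0$.

The function minimized in \eqref{eq:pb} is the sum of a $1$-strongly convex function of $u$ and a nonnegative function of $w$. The gradient of the first at $u_{k+1}$ is the orthogonal projection of $v_k$ onto the span. Hence the value of the sum at $z_{k+1}$ exceeds its minimum by at most
\[
\tfrac12\|v_k\|^2+\tfrac12w_{k+1}^2+\frac{(w_{k+1}-w_k)^2}{2t_0}=(q+p+o(1))\sigma .
\]
Since $q+p<\frac12(q+4p)$, condition \eqref{eq:pb} also holds for large $t_0$.

Fix such a $t_0$, depending only on $\theta$. We have $\|z_0\|^2\le2\|u_0\|^2$ and $Q(z_k)\ge p\|u_k\|^2/(4t_k)$. As $t_k\le2t_0k$ for $k\ge1$, inequality \eqref{eq:slow} holds with $c=p/(16t_0)$.
\end{proof}

\subsection{Forcing the iterates onto the polygon}

For a function $\Phi$ and a field $H$ of symmetric bilinear forms on $V$, define the flat analogue of \eqref{eq:model} by
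\[
J(z,z')=\Phi(z')+\tfrac12\|z'-z\|^2-\int_0^1(1-s)\,H_{z+s(z'-z)}(z'-z,z'-z)\,ds .
\]

\begin{lemma}\label{lem:tube}
Let $Q$ and $z_0,\dots,z_K$ be as in Lemma~\ref{lem:poly}. For every small $\varrho>0$, there are a smooth strongly convex function $\Phi\ge Q$ and a continuous compactly supported field $H$ such that:
\begin{enumerate}
\item $0\preceq H\prec\theta\,\mathrm{Id}$ and $H\prec\nabla^2\Phi$ on $V$;
\item $z_{k+1}$ is the unique minimizer of $J(z_k,\cdot)$ for $0\le k<K$;
\item $\Phi-Q=O(\varrho)$ in the $C^1$ norm on bounded sets.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:pa}, we can fix numbers $\bar\mu_k$ with
\[
\mu_k<\bar\mu_k<\min\{\theta\|\xi_k\|^2,\nabla^2Q(\xi_k,\xi_k)\}.
\]
Choose a continuous function $\omega\ge0$ with integral $1$, symmetric about $1/2$ and supported in some $[\alpha,1-\alpha]$ with $\alpha>0$, such that $\mu_k\max\omega<\bar\mu_k$ for all $k$. The function $W(t)=\int_0^t(t-u)\omega(u)\,du$ satisfies $W(1)=\frac12$ and $W'(1)=1$.

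Let $\ell_k$ be the line through $z_k$ and $z_{k+1}$. Write each $z\in V$ as $z=z_k+\tau_k(z)\xi_k+\nu_k(z)$ with $\nu_k(z)\perp\xi_k$. The form $\nabla^2Q-\bar\mu_k\,d\tau_k^2$ is positive on $\xi_k$. We can therefore fix $N>0$ such that
\begin{equation}\label{eq:stiff}
\nabla^2Q-\bar\mu_k\,d\tau_k^2+\tfrac N3\|d\nu_k\|^2\succ0\qquad\text{for all }k .
\end{equation}
Define
\begin{gather*}
\Phi=Q+N\varrho\sum_{k<K}\sqrt{\|\nu_k\|^2+\varrho^2},\qquad
\tilde\mu_k=\langle\nabla\Phi(z_{k+1})+\xi_k,\xi_k\rangle,\\
H=\sum_{k<K}H^k,\qquad H^k=\tilde\mu_k\,\omega(\tau_k)\bigl(1-\|\nu_k\|/\varrho\bigr)_+\,d\tau_k^2 .
\end{gather*}
Assertion 3 is immediate, and it gives $\tilde\mu_k=\mu_k+O(\varrho)$.

The field $H^k$ is supported in a tube of radius $\varrho$ around a compact part of the open $k$th edge. By linear independence, this part has positive distance from every line $\ell_j$ with $j\ne k$. In particular, the tubes are disjoint for small $\varrho$. On the $k$th tube, the $k$th term added to $Q$ has Hessian at least $\frac N3\|d\nu_k\|^2$, and the other added terms are convex. Assertion 1 now follows from \eqref{eq:stiff} and the choice of $\bar\mu_k$.

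To prove assertion 2, fix $k$ and let $\varrho$ be small. Along $\ell_k$ we have
\[
\varphi(t):=J(z_k,z_k+t\xi_k)=\Phi(z_k+t\xi_k)+\tfrac12t^2\|\xi_k\|^2-\tilde\mu_kW(t).
\]
Here $\varphi'(1)=0$ by the definition of $\tilde\mu_k$, and $\varphi''\ge\|\xi_k\|^2$ by assertion 1.

Since $J(z_k,\cdot)\ge\Phi$, a global minimizer $z'=z_k+t\xi_k+\nu$ exists, where $\nu\perp\xi_k$, and it satisfies $\Phi(z')\le\Phi(z_k)$. Thus $z'$ lies in a bounded set independent of $\varrho$, and $|t|\le T$ for a constant $T$. Let $I_j$ be the contribution of $H^j$ to the integral in $J(z_k,z')$.

\emph{Earlier tubes.} By \eqref{eq:pa}, $\langle\nabla Q(z_{j+1}),\xi_j\rangle<0$, so $Q$ decreases strictly along the polygon. For small $\varrho$, it follows that $\Phi>\Phi(z_k)$ on every tube with $j<k$. The segment $[z_k,z']$ lies in $\{\Phi\le\Phi(z_k)\}$, so $I_j=0$ for $j<k$.

\emph{Later tubes.} For $j>k$ we have $\nu_j(z_k)\ne0$. The map $\nu_j$ is affine along the segment. Hence the parameters $s\in[0,1]$ at which $\|\nu_j\|\le\varrho$ form a set of measure at most $2\varrho/(\|\nu_j(z_k)\|-\varrho)$. Thus $I_j=O(\varrho)$.

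\emph{The $k$th tube.} The integrand of $I_k$ vanishes unless $st\ge\alpha$, which forces $s\ge\alpha/T$. Therefore
\begin{equation}\label{eq:own}
0\le I_k\le\tilde\mu_kW(t)\Bigl(1-\frac{\alpha\|\nu\|}{T\varrho}\Bigr)_+ .
\end{equation}

If $\|\nu\|\ge T\varrho/\alpha$, then the whole integral is $O(\varrho)$. For small $\varrho$, \eqref{eq:pb} then gives $J(z_k,z')>\varphi(1)$, a contradiction. So $\|\nu\|<T\varrho/\alpha$. The segment then stays within $O(\varrho)$ of $\ell_k$ and misses all other tubes. By \eqref{eq:own}, with $C$ independent of $\varrho$,
\[
0\ge J(z_k,z')-\varphi(1)\ge\tfrac12\|\xi_k\|^2(t-1)^2+\Bigl(\frac{\alpha\tilde\mu_kW(t)}{T\varrho}-C\Bigr)\|\nu\| .
\]
This first yields $(t-1)^2=O(\varrho)$, and hence $W(t)\ge\frac14$. The coefficient of $\|\nu\|$ is then positive for small $\varrho$. We conclude that $\nu=0$ and $t=1$.
\end{proof}

\subsection{Realization on a Hadamard manifold}

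The next lemma shows that $H$ need not be a Euclidean Hessian. It is a perturbation of the warped products of Bishop and O'Neill \cite{BO}.

\begin{lemma}\label{lem:metric}
Let $n\ge2$, and let $\mathsf h$ be a complete metric of constant curvature $-\kappa_0<0$ on $\R^n$. Let $H_1$ be a smooth compactly supported field with $0\preceq H_1\preceq\theta_1\mathsf h$, and let $\tau>0$ satisfy $\theta_1+2\tau<\theta$. Then there are a smooth family of fields $S_r$ on $\R^n$, with $S_0=\tau\mathsf h+H_1$, and metrics $\mathsf m_\varepsilon$ on $\R\times\R^n$ with the following properties.
\begin{enumerate}
\item For small $\varepsilon>0$, $\mathsf m_\varepsilon$ is a Hadamard metric with curvatures in $[-2\kappa_0,0]$.
\item For small $\varepsilon>0$, the function $f_\varepsilon(r,z)=r/\varepsilon$ satisfies $0\preceq\Hess f_\varepsilon\preceq\theta\,\mathsf m_\varepsilon$ everywhere.
\item As $\varepsilon\to0$, $\mathsf m_\varepsilon\to dr^2+\mathsf h$ and $\Hess f_\varepsilon\to S_r$ smoothly on compact sets.
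\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth function $\chi\colon\R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ near $0$. Take it nondecreasing for $r\le0$ and nonincreasing for $r\ge0$. Put
\[
a(r)=\tau(1+\tanh r)+\theta_1(1-\chi(r))\mathbf 1_{r>0},\qquad S_r=a(r)\mathsf h+\chi(r)H_1 .
\]
The function $a$ is smooth, positive and increasing. Considering $r\le0$ and $r\ge0$ separately gives
\begin{equation}\label{eq:S}
0\prec S_r\preceq(\theta_1+2\tau)\mathsf h,\qquad \partial_rS_r\succeq\tau\cosh^{-2}(r)\,\mathsf h .
\end{equation}
With $\hat a(r)=\int_{-\infty}^ra$ and $\hat\chi(r)=\int_{-\infty}^r\chi$, define
\[
\mathsf m_\varepsilon=dr^2+\mathsf h_r,\qquad
\mathsf h_r=e^{2\varepsilon\hat a(r)}\bigl(\mathsf h+2\varepsilon\hat\chi(r)H_1\bigr).
\]
This metric dominates $dr^2+\mathsf h$, so it is complete. Since $\Hess r=\frac12\partial_r\mathsf h_r$,
\[
\Hess f_\varepsilon=a\,\mathsf h_r+e^{2\varepsilon\hat a}\chi H_1\succeq0 .
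\]
Assertion 3 follows. Let $\mathcal K=[-1,1]\times\operatorname{supp}H_1$. Outside $\mathcal K$, assertion 2 holds because $a<\theta$. On $\mathcal K$, it follows from assertion 3 and \eqref{eq:S}.

It remains to estimate the curvature. Outside $\mathcal K$, the metric is locally a warped product with warping function $e^{\varepsilon\hat a}$. Its fiber has curvatures $-\kappa_0+O(\varepsilon)$. Each sectional curvature is therefore a convex combination of
\[
-\varepsilon a'-\varepsilon^2a^2\qquad\text{and}\qquad(-\kappa_0+O(\varepsilon))e^{-2\varepsilon\hat a}-\varepsilon^2a^2 .
\]
The functions $a$ and $a'$ are bounded and $\hat a\ge0$. Both numbers thus lie in $[-2\kappa_0,0]$ for small $\varepsilon$.

On $\mathcal K$, the level sets of $r$ have second fundamental form $\varepsilon S_r+O(\varepsilon^2)$ in $C^1$. Let $X,Y$ be orthonormal and tangent to a level set. The Gauss, Codazzi and radial curvature equations \cite[Chapter~3]{Petersen} give, uniformly on $\mathcal K$,
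\begin{gather*}
\mathrm{Rm}(X,Y,Y,X)=-\kappa_0+O(\varepsilon),\qquad \mathrm{Rm}(X,Y,Y,\partial_r)=O(\varepsilon),\\
\mathrm{Rm}(\partial_r,Y,Y,\partial_r)=-\varepsilon(\partial_rS_r)(Y,Y)+O(\varepsilon^2).
\end{gather*}
Every plane has an orthonormal basis of the form $\{\cos\phi\,\partial_r+\sin\phi\,X,\ Y\}$. Its curvature is at least $-\kappa_0-O(\varepsilon)$. By \eqref{eq:S}, it is at most
\[
-c_1\varepsilon\cos^2\phi+C_1\varepsilon|\cos\phi\sin\phi|-\tfrac12\kappa_0\sin^2\phi,
\]
with $c_1,C_1>0$ independent of $\varepsilon$. This expression is negative once $C_1^2\varepsilon<2c_1\kappa_0$. Since $\R\times\R^n$ is simply connected, assertion 1 follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the data of Lemmas~\ref{lem:poly} and~\ref{lem:tube}, and identify $V$ isometrically with $\R^n$, where $n=K+2$. Let $z^*$ minimize $\Phi$. As $\varrho\to0$, we have $z^*\to0$ and $\Phi(z^*)\to0$. By \eqref{eq:slow}, we can fix $\varrho$ so that $z^*\ne z_0$ and
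\begin{equation}\label{eq:slow2}
\Phi(z_k)-\Phi(z^*)>\tfrac c2\|z_0-z^*\|^2k^{p-1}\qquad(1\le k\le K).
\end{equation}
Put $c_0=\Phi(z_0)+1$ and $B=\{\Phi\le c_0\}$. The set $B$ is compact and contains all the $z_k$. Fix an accuracy $\delta>0$.

\emph{Step 1: the manifold.} Choose $\theta_1<\theta$ with $H\preceq\theta_1\mathrm{Id}$, and let $H_1$ be a mollification of $H$. Let $\mathsf h$ be the metric of constant curvature $-\kappa_0$ in normal coordinates, where $0<\kappa_0\le\kappa/2$. Then $\mathsf h\succeq\mathrm{Id}$, and $\mathsf h$ tends smoothly to the Euclidean metric on compact sets as $\kappa_0\to0$. Lemma~\ref{lem:metric} applies for small $\tau$.

We choose the parameters in the following order. First take the mollification radius, $\tau$ and $\kappa_0$ so small that $S_0\prec\Hess_{\mathsf h}\Phi$ on $B$. Next take $r_0>0$ so small that $S_r\prec\Hess_{\mathsf h}\Phi$ on $B$ for $|r|\le r_0$. Set
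\[
\widetilde F(r,z)=\Phi(z)+c_0r^2/r_0^2,\qquad
\mathcal C=\{\widetilde F\le c_0\}\subset[-r_0,r_0]\times B .
\]
Finally take $\varepsilon$ small, and let $\M=(\R\times\R^n,\mathsf m_\varepsilon)$ and $f=f_\varepsilon$. By assertion 3 of Lemma~\ref{lem:metric}, both $\widetilde F$ and $\widetilde F-f$ have positive definite Hessians on a neighborhood of $\mathcal C$.

\emph{Step 2: the regularizer.} The compact connected set $\mathcal C$ is geodesically convex. To see this, consider the pairs in $\mathcal C\times\mathcal C$ whose connecting geodesic lies in $\mathcal C$. They form a nonempty closed set. This set is also open: nearby geodesics stay in the region where $\Hess\widetilde F\succ0$, and hence in $\mathcal C$.

Let $N_1$ be a Lipschitz constant of $\widetilde F-f$ on $\mathcal C$, and define
\[
g(x)=\min_{x'\in\mathcal C}\bigl\{\widetilde F(x')-f(x')+N_1d(x,x')\bigr\}.
\]
This function is Lipschitz, and it is geodesically convex by joint convexity of $d$. The convex function $F=f+g$ agrees with $\widetilde F$ on $\mathcal C$. Hence $x^*=(0,z^*)$ is a local, and therefore global, minimizer of $F$.

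Put $x_0=(0,z_0)$. Since $F=c_0>F(x_0)$ on the boundary of $\mathcal C$, convexity gives $F\ge c_0$ outside $\mathcal C$. By Lemma~\ref{lem:descent}, all iterates $x_k=(r'_k,z'_k)$ lie in $\mathcal C$.

\emph{Step 3: the iterates.} Make the choices in Step~1 sufficiently small, in the stated order. The geodesics between points of $\mathcal C$ are then uniformly $C^1$-close to straight segments. Moreover, $\Hess f$ is uniformly close to $H$ on $\mathcal C$, and $|r|\le r_0$ there. Thus we can arrange that, for all $x=(r,z)$ and $x'=(r',z')$ in $\mathcal C$, the value of \eqref{eq:model} differs by at most $\delta$ from
\[
J(z,z')+c_0r'^2/r_0^2 .
\]
Comparing $x_{k+1}$ with the points of $\{0\}\times B$ gives
\[
J(z'_k,z'_{k+1})\le\min_{z'\in B}J(z'_k,z')+2\delta,\qquad z'_0=z_0 .
\]
The function $J$ is continuous on $B\times B$, and $z_{k+1}$ is the unique minimizer of $J(z_k,\cdot)$. By compactness and induction, $z'_k\to z_k$ for every $k\le K$ as $\delta\to0$, uniformly over all runs.

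The same choices make $d(x_0,x^*)$ arbitrarily close to $\|z_0-z^*\|$. Since $F(x_k)-F(x^*)\ge\Phi(z'_k)-\Phi(z^*)$, the strict inequalities \eqref{eq:slow2} prove the theorem with $c_\theta=c/2$.
\end{proof}

\begin{remark}
The example depends on $K$, and $\|\grad f\|=1/\varepsilon$ is large. Theorem~\ref{thm:lower} excludes any $\mathcal O(1/k)$ bound proportional to $d(x_0,x^*)^2$ whose constant depends only on $L$, $\tilde L$ and curvature bounds. It does not exclude constants involving the dimension, the size of $\grad f$, or the diameter of the level set.
\end{remark}

\begin{remark}
For a known horizon $K$, the choice $\tilde L=L(2+\ln K)$ in Theorem~\ref{thm:upper} gives
\[
\delta_K(y)\le eL(2+\ln K)\,d(x_0,y)^2/K .
\]
No choice $\tilde L=\tilde L(K)\ge L$ gives a uniform bound $\mathcal O(LR^2/K)$. Indeed, fix $\theta_0\in(0,1)$. If $\tilde L\le L/\theta_0$, apply Theorem~\ref{thm:lower} with smoothness constant $\theta_0\tilde L\le L$. The resulting gap is at least $c_{\theta_0}K^{\theta_0/6}LR^2/K$. Otherwise, take $f=0$, $g(x)=\tilde L|x|/(2K)$ and $x_0=1$ on $\R$. The gap is then $\tilde L/(4K)\ge L/(4\theta_0K)$. Since $\theta_0$ is arbitrary, the claim follows.
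\end{remark}

\section{Method with parallel transport}\label{sec:transport}

In the optimality conditions of Algorithm~\ref{alg:1}, subgradients at the new point are pulled back by the adjoint of $\mathrm D\Exp_x(\eta)$. We replace this map by parallel transport. Let $I_x(\eta)$ be the set of indices attaining the maximum in \eqref{eq:psi}, and put
\[
\mathcal T_x(\eta)=\conv\bigcup_{i\in I_x(\eta)}\Bigl(\grad f_i(x)+\PT_\eta^{-1}\partial g_i(\Exp_x\eta)\Bigr).
\]

\begin{algo}[Proximal gradient method with parallel transport]\label{alg:2}
Choose $x_0\in\M$ and $\tilde L>L$. For $k=0,1,\dots$, let $\eta_k$ be any solution of $-\tilde L\eta\in\mathcal T_{x_k}(\eta)$, and set $x_{k+1}=\Exp_{x_k}(\eta_k)$.
\end{algo}

The two algorithms coincide in Euclidean space. They also coincide on any manifold when all $g_i$ vanish.

\begin{lemma}\label{lem:exist}
Under Assumption~\ref{ass}, the inclusion $-\eta\in\mathcal T_x(\eta)$ has a solution for every $x$. Every solution satisfies \eqref{eq:suff}.
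\end{lemma}

\begin{proof}
For $v_i\in\partial g_i(\Exp_x\eta)$, fact (G1) gives $\langle\PT_\eta^{-1}v_i,\eta\rangle\ge g_i(\Exp_x\eta)-g_i(x)$. Together with \eqref{eq:minor}, this yields a constant $C_x\ge0$ such that
\begin{equation}\label{eq:coer}
\langle w,\eta\rangle\ge\psi_x(\eta)\ge-C_x\|\eta\|\qquad\text{for all }w\in\mathcal T_x(\eta).
\end{equation}
Taking $w=-\eta$ proves the second assertion.

The map $\mathcal T_x$ is upper semicontinuous with nonempty compact convex values. Let $\Pi$ be the projection onto the closed ball $B_1\subset T_x\M$ of radius $C_x+1$ about the origin. Let $B_2$ be a closed ball containing $\mathcal T_x(B_1)$. By Kakutani's theorem, the map
\[
(\eta,w)\mapsto\{\Pi(-w)\}\times\mathcal T_x(\eta)
\]
has a fixed point in $B_1\times B_2$. At this point, \eqref{eq:coer} gives $\|\eta\|^2\le-\langle w,\eta\rangle\le C_x\|\eta\|$. Hence $\eta$ is interior to $B_1$, and so $\eta=-w$.
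\end{proof}

\begin{theorem}\label{thm:transport}
Suppose Assumption~\ref{ass} holds, $\M$ is a Hadamard manifold, and $\tilde L>L$. Then Algorithm~\ref{alg:2} satisfies \eqref{eq:main}, for every $k\ge1$ and every $y$ with $F(y)\preceq F(x_k)$, with $12$ replaced by
\[
C_\theta=\frac{3^\beta}{1-\beta}\Bigl(1+\frac\theta{\sqrt{1-\theta^2}}\Bigr)^2 .
\]
In particular, if $\tilde L\ge2L$, then $\delta_k(y)\le3\tilde L\,d(x_0,y)^2/k$ for all $y\in\M$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:descent} and~\ref{lem:exist} give \eqref{eq:dec}. Fix $k<K$. There are convex weights $\lambda_i$ and subgradients $v_i\in\partial g_i(x_{k+1})$ such that
\[
-\eta_k=\sum_i\lambda_i\bigl(\grad f_i(x_k)+\PT_{\eta_k}^{-1}v_i\bigr).
\]
Apply Lemma~\ref{lem:coco} to $\phi=\sum_i\lambda_if_i$ along the step, and put $\epsilon_k=\|e(1)\|$. Then
\[
v:=\sum_i\lambda_i\bigl(\grad f_i(x_{k+1})+v_i\bigr)=e(1)-\PT_{\eta_k}\eta_k .
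\]
By \eqref{eq:minor} and \eqref{eq:suff} at $x_{k+1}$, we have $s_{k+1}^2\le-\langle v,\eta_{k+1}\rangle$, so $s_{k+1}\le\|v\|$. Lemma~\ref{lem:coco} now gives
\[
\epsilon_k\le\theta s_k,\qquad \epsilon_k^2\le\theta b\le\beta(s_k^2-s_{k+1}^2).
\]

Let $\xi=\Exp_{x_{k+1}}^{-1}y$. Convexity gives $\langle v,\xi\rangle\le-\delta_{k+1}$. Since $\Exp_{x_{k+1}}^{-1}x_k=v-e(1)$, fact (G3) implies
\[
D_k^2\ge D_{k+1}^2+s_k^2+2\delta_{k+1}-2\epsilon_kD_{k+1}.
\]
With $X=D_{k+1}^2+2\delta_{k+1}$, it follows that
\[
(\sqrt X-\epsilon_k)^2+(\theta^{-2}-1)\epsilon_k^2\le D_k^2 .
\]
Thus $\sqrt X\le D_k+\epsilon_k$, and \eqref{eq:three} holds with $a=\beta$. The same inequality at $k=0$ gives $\epsilon_0\le\theta D_0/\sqrt{1-\theta^2}$. Lemma~\ref{lem:pot} proves the first assertion. The second follows because $C_\theta\le C_{1/2}<6$ for $\theta\le\frac12$.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:smooth} or Theorem~\ref{thm:transport}, suppose that some $y$ satisfies $F(y)\preceq F(x_k)$ for all $k$. Then $\{x_k\}$ converges to a weakly Pareto optimal point.
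\end{corollary}

\begin{proof}
The distance estimate shows that $\{x_k\}$ is bounded, so a subsequence $x_{k_j}$ converges to some $x_*$. By monotonicity, $F(x_*)\preceq F(x_k)$ for all $k$. Assumption~\ref{ass} remains valid with $x_{k_j}$ as the initial point. Restarting the estimate there gives $d(x_k,x_*)^2\le C\,d(x_{k_j},x_*)^2$ for $k>k_j$, with $C=12$ or $C=C_\theta$. Hence $x_k\to x_*$.

If some $y'$ satisfied $F_i(y')<F_i(x_*)$ for all $i$, then $\delta_k(y')$ would stay above a positive constant. This contradicts the rate.
\end{proof}

\section{Conclusion}\label{sec:con}

For smooth geodesically convex problems, the $\mathcal O(LR^2/k)$ rate of steepest descent with the exponential map needs no curvature assumption, for any number of objectives. For composite problems on Hadamard manifolds, the tangent-space proximal gradient method loses an exponent of order $L/\tilde L$ in its dimension-free worst case. Parallel transport removes this loss.

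The exact loss lies between $\theta/6$ and $\theta/(2-\theta)$ and is not determined here. Our bounds count outer iterations, so the cost of solving the inclusion in Algorithm~\ref{alg:2} is a separate question. General retractions, lower bounds in fixed dimension, and the long steps allowed by trust-region rules also remain to be studied.

\end{document}
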